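\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Connected sides cuts in $H$-free bipartite graphs]{The complexity of the maximum connected sides cut problem in $H$-free bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum connected sides cut problem (MAX CS CUT), or maximum bond problem, asks for a heaviest cut whose two sides induce connected subgraphs. We ask in which bipartite graphs it can be solved by computing minimum cuts, and we study this question, for positive integer weights, in every class defined by one forbidden induced subgraph $H$. The problem is polynomial if $H$ is an induced subgraph of $sP_3$, $P_5+sP_1$ or $S_{1,1,2}+sP_1$ for some $s$. If $H=S_{1,2,2}+sP_1$, it can be solved in time $n^{O(\log^2n+\log W)}$, where $W$ is the total weight. For every other $H$ it is strongly NP-hard. This determines the strongly NP-hard cases exactly, unless all of NP can be solved in quasi-polynomial time.
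\end{abstract}

\maketitle

\section{Introduction}

Graphs are finite and simple. The input graph $G=(V,E)$ is connected and has $n\geq 2$ vertices. Unless stated otherwise, its edges have positive integer weights $w$, and $W=w(E)$. The set of edges with exactly one end in $U\subseteq V$ is denoted by $\delta(U)$.

A cut $\delta(U)$ is a \emph{connected sides cut}, or a \emph{bond}, if $G[U]$ and $G[V\setminus U]$ are nonempty and connected. MAX CS CUT is the problem of finding a bond of maximum weight. With unit weights it is already NP-hard in planar cubic graphs \cite{HV}, and in planar bipartite graphs and split graphs \cite{Duarte}. Chaourar solved it in linear time in series parallel graphs \cite{Ch17}, and then considered graphs without a $K_5\setminus e$ minor \cite{Ch20}. Linear time algorithms for the latter class are given in \cite{CJN,KT}. The most general positive results that we know are the algorithms of Duarte et al.\ \cite{Duarte} for bounded treewidth and, with unit weights, for bounded clique-width. All these algorithms use a decomposition of bounded width.

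Our question comes from two observations in \cite{Ch17}. In complete graphs, MAX CS CUT coincides with MAX CUT. In series parallel graphs, it is solved by the same procedure as MIN CUT. Are there graphs in which MAX CS CUT really is a minimum cut problem, and is easy for that reason, whatever their width? Bipartite graphs are the natural candidates, since in them the complement of a cut is again a cut. We treat all classes of bipartite graphs defined by one forbidden induced subgraph.

We need some definitions. A graph is \emph{$H$-free} if it has no induced subgraph isomorphic to $H$. We write $P_r$ for the path on $r$ vertices, $+$ for disjoint union, and $sH$ for $s$ disjoint copies of $H$. The tree $S_{a,b,c}$ consists of a center and three paths, called legs, attached to it and having $a$, $b$ and $c$ further vertices. A \emph{blow-up} of a graph is obtained by replacing each vertex by a nonempty independent set, called a \emph{layer}, and each edge by all edges between the two corresponding layers.

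\begin{thm}\label{main}
Let $H$ be a fixed graph, and consider MAX CS CUT with positive integer weights in $H$-free bipartite graphs.
\begin{enumerate}
\item If $H$ is an induced subgraph of $sP_3$, $P_5+sP_1$ or $S_{1,1,2}+sP_1$ for some $s$, the problem can be solved in polynomial time.
\item If $H=S_{1,2,2}+sP_1$ for some $s\geq0$, it can be solved in time $n^{O(\log^2n+\log W)}$.
\item In all other cases it is strongly NP-hard, that is, NP-hard for weights bounded by a polynomial in $n$.
\end{enumerate}
\end{thm}

The bound in (2) is quasi-polynomial for polynomially bounded weights. So (3) lists all the strongly NP-hard cases, unless all of NP can be solved in quasi-polynomial time. We do not know whether case (2) is polynomial. Part (1) goes beyond the width-based algorithms even for unit weights, because $2P_3$-free bipartite graphs have unbounded clique-width (a result of Lozin and Volz, see \cite{DP}).

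Several tools are borrowed. The minimum cut formulation in Lemma \ref{mincut} is classical \cite{PR}. Guessing small connected sets inside the two sides is an idea used for the two disjoint connected subgraphs problem \cite{HPW}. In Section 3 we enumerate cuts that cross few edges of a tree, in the spirit of Karger \cite{Karger}, and we use a version of the relaxation and rounding of Nagarajan and Ravi \cite{NR}. The structure of $S_{1,2,2}$-free bipartite graphs was described by Lozin \cite{Lozin}. Lemma \ref{blow} is a statement of that kind, proved here for completeness.

The following notation is used throughout. Let $G$ be bipartite with classes $A$ and $B$. A \emph{coloring} is any map $c:V\to\{0,1\}$, and we put $U_\gamma=c^{-1}(\gamma)$. It is a \emph{bond coloring} if $\delta(U_1)$ is a bond. We encode $c$ by the set
\[
X=X(c)=(U_1\cap A)\cup(U_0\cap B).
\]
An edge is monochromatic exactly when it belongs to $\delta(X)$. Hence
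\begin{equation}\label{switch}
w(\delta(U_1))=W-w(\delta(X)),
\end{equation}
and we have to minimize $w(\delta(X(c)))$ over the bond colorings $c$. We say that a set $X$ \emph{splits} a set $L$ if its \emph{trace} $X\cap L$ is neither $\emptyset$ nor $L$.

Section 2 treats $sP_3$-free graphs, and Section 3 treats blow-ups of paths and cycles. Section 4 deduces parts (1) and (2) of Theorem \ref{main}. Section 5 proves part (3), and Section 6 concludes.

\section{MAX CS CUT is polynomial for $sP_3$-free bipartite graphs}

\begin{lem}\label{mincut}
Let $G$ be bipartite, not necessarily connected, and let $\varphi_v(0),\varphi_v(1)\in\mathbb Z_{\geq0}\cup\{\infty\}$ be given for each vertex $v$. A coloring that minimizes $w(\delta(X(c)))+\sum_v\varphi_v(c(v))$ can be found by one minimum source--sink cut computation.
\end{lem}
\begin{proof}
Let $X$ be the source side. Join $v$ to the sink by an edge whose capacity is the cost of having $v\in X$, and to the source by an edge whose capacity is the cost of having $v\notin X$.
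\end{proof}

In the rest of this section $G$ is bipartite and $sP_3$-free, with $s\geq1$. For $Q\subseteq V$, let $N(Q)$ be the set of vertices having a neighbor in $Q$, and let $\overline N(Q)=V\setminus N(Q)$. Define
\begin{align*}
M(Q)&=\{u\in V: u\text{ has at most one neighbor in }\overline N(Q)\},\\
T(Q)&=\{v\in \overline N(Q): v\text{ has at least two neighbors in }M(Q)\}.
\end{align*}

\begin{lem}\label{seed}
We have $|T(Q)|\leq 2s-2$ for every $Q$. Every $U\subseteq V$ has a subset $Q$ with $|Q|\leq 2s-2$ and $U\subseteq M(Q)$.
\end{lem}
\begin{proof}
Suppose that each vertex of a set $Y\subseteq A$ has two private neighbors, that is, neighbors adjacent to no other vertex of $Y$. Then $G$ contains an induced $|Y|P_3$, so $|Y|\leq s-1$. The same holds in $B$. This applies to $T(Q)\cap A$ and $T(Q)\cap B$, and gives the first statement.

Among the subsets $Q_A$ of $U\cap A$ that maximize $|N(Q_A)|-|Q_A|$, take a minimal one. By minimality each of its vertices has two private neighbors, so $|Q_A|\leq s-1$. By maximality each vertex of $U\cap A$ has at most one neighbor outside $N(Q_A)$. Choose $Q_B\subseteq U\cap B$ in the same way, and let $Q=Q_A\cup Q_B$.
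\end{proof}

A \emph{frame} consists of two disjoint nonempty sets $D_0,D_1$, each inducing a connected subgraph on at most $24s^2$ vertices, and of subsets $Q_\gamma\subseteq D_\gamma$ such that $T(Q_0)\cup T(Q_1)\subseteq D_0\cup D_1$. A coloring \emph{fits} the frame if $D_\gamma\subseteq U_\gamma\subseteq M(Q_\gamma)$ for $\gamma=0,1$.

\medskip
\noindent FRAME Algorithm:\\
Input: A weighted $sP_3$-free bipartite graph $G$.\\
Output: A bond of maximum weight.\\
1) List all frames.\\
2) For each frame, find a best bond coloring that fits it, if there is one.\\
3) Return the heaviest bond found.
\medskip

There are $n^{O(s^2)}$ frames. We show that step 2 needs only one minimum cut for each of them.

\begin{thm}\label{frame}
The FRAME algorithm solves MAX CS CUT in $sP_3$-free bipartite graphs with $n^{O(s^2)}$ minimum cut computations. For fixed $s$ it runs in polynomial time.
\end{thm}
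\begin{proof}
First, every bond coloring fits some frame. Take $Q_\gamma\subseteq U_\gamma$ from Lemma \ref{seed}. At most $6s-6$ vertices of $U_\gamma$ belong to $Q_\gamma\cup T(Q_0)\cup T(Q_1)$. Join them to one vertex of $U_\gamma$ by shortest paths of $G[U_\gamma]$. These paths are induced, so each has at most $4s-2$ vertices. Let $D_\gamma$ consist of the chosen vertex and of these paths.

Now fix a frame. Say that $v$ \emph{allows} $\gamma$ if $v\in M(Q_\gamma)\setminus D_{1-\gamma}$. A coloring fits exactly when every vertex gets a color that it allows. Call $v$ \emph{free} if it allows both colors, and \emph{$\gamma$-far} if $v\notin D_\gamma\cup N(D_\gamma)$.

Let $v$ be a $\gamma$-far vertex that allows $\gamma$. Then $v\in\overline N(Q_\gamma)$ and $v\notin D_0\cup D_1$, so $v\notin T(Q_\gamma)$. Hence at most one neighbor of $v$ allows $\gamma$. In a fitting coloring, the $\gamma$-far vertices of $U_\gamma$ therefore have degree at most one in $G[U_\gamma]$. It follows that $G[U_\gamma]$ is connected if and only if each of them has a neighbor in $U_\gamma$ that is not $\gamma$-far.

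So connectivity is expressed by one condition for each such pair $(v,\gamma)$. If $v$ has a neighbor $u$ that allows $\gamma$ and is not $\gamma$-far, the condition is
\begin{equation}\label{imp}
c(v)=\gamma\ \Longrightarrow\ c(u)=\gamma.
\end{equation}
Otherwise the condition is $c(v)\neq\gamma$. We give infinite cost to violations.

Discard the frame if some vertex allows no color. Otherwise substitute the colors of the vertices that are not free. The edges and conditions involving them become constants or vertex costs. If a condition \eqref{imp} remains between two free vertices, then $u$ is the only free neighbor of $v$. All terms involving $v$ thus depend only on $c(v)$ and $c(u)$. For each value of $c(u)$, minimize their sum over $c(v)$, record a best choice, and add the result to the cost of $u$. Then delete $v$. When no condition \eqref{imp} is left, Lemma \ref{mincut} applies.
\end{proof}

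Note that MAX CS CUT in complete bipartite graphs contains MIN CUT. Given a weighted graph $\Gamma$ with at least two vertices, take classes $\{a_v\}$ and $\{b_v\}$ indexed by $V(\Gamma)$. Give the edges $a_vb_v$ a very large weight. For each edge $uv$ of $\Gamma$, put its weight on $a_ub_v$, and give negligible weight to the remaining edges. The bonds containing all edges $a_vb_v$ correspond to the partitions of $V(\Gamma)$ into two nonempty parts, and they collect the weight of the uncut edges of $\Gamma$. With weights $-1$ on $\Gamma$ we get MAX CUT. So, in contrast with the series parallel case, Theorem \ref{frame} does not extend to weights of arbitrary sign unless P $=$ NP.

\section{MAX CS CUT is quasi-polynomial for blow-ups of paths and even cycles with polynomially bounded weights}

Let $G$ be a blow-up of a path or of an even cycle, given with its layers $L_1,\dots,L_k$. A set of at least two vertices induces a connected subgraph exactly when the layers that it meets are consecutive and there are at least two of them.

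We test directly the cuts having a single vertex on one side. For the other bonds, we try all $O(k^4)$ choices of the layers met by $U_0$ and of the layers met by $U_1$. A layer met by both must be split by $X$. Any other layer is prescribed to lie inside $X$ or prescribed to lie outside $X$. We shrink each prescribed layer to one vertex, adding the weights of parallel edges. By \eqref{switch}, it remains to solve the following problem.

\medskip
\noindent\textbf{SPLIT.} In a weighted blow-up of a path or an even cycle, some layers of size one are \emph{fixed}, that is, their traces are prescribed. The other layers have size at least two. A set $X$ is \emph{feasible} if it has the prescribed traces and splits all the other layers. Find a feasible $X$ minimizing $w(\delta(X))$.
\medskip

We shall compute a list of traces for each layer, and a family of paths. In an optimal solution, the layers whose traces are in the lists will serve for dynamic programming. Between two such layers, $O(\log W)$ of the paths will certify that all layers are split.

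An \emph{interval} is a subpath $J=[a,b]$ of the underlying path or cycle, and $G_J$ is the subgraph of $G$ obtained by blowing up this subpath. An interval is \emph{wide} if all its layers have at least five vertices. A \emph{$j$-forest} is a spanning forest, with at most four components, of the complete graph on $L_j$. One of its edges \emph{crosses} a set $Z$ if it has exactly one end in $Z$.

\begin{lem}\label{lp}
There is an integer $\rho=O(\log^2n)$ with the following property. For each wide interval $K$, one can compute in polynomial time a number $\tau(K)$ and a family $\mathcal F_K$ of $j$-forests, $j\in K$, such that:
\begin{enumerate}
\item[(a)] for some $F\subseteq E$ with $w(F)\leq\rho\tau(K)$, each layer of $K$ meets at least five components of $G-F$;
\item[(b)] if $Z\subseteq V$ and $w(\delta(Z))<3\rho\tau(K)$, then some member of $\mathcal F_K$ has fewer than $3\rho$ edges crossing $Z$.
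\end{enumerate}
\end{lem}
\begin{proof}
Let $\tau(K)$ be the minimum of $\sum_{uv\in E}w(uv)d(u,v)$ over all semimetrics $d$ on $V$ in which every $j$-forest, $j\in K$, has length at least $1$. This is a feasible linear program, and its forest constraints can be separated by the greedy algorithm. The ellipsoid method \cite[Chapter 6]{GLS} gives in polynomial time the value $\tau(K)$ and a family $\mathcal F_K$ of forests such that the optimum is unchanged when the other forest constraints are dropped.

If every member of $\mathcal F_K$ has at least $3\rho$ edges crossing $Z$, then the cut semimetric of $Z$, divided by $3\rho$, is feasible for the reduced program. This proves (b).

For (a), let $d$ be an optimal solution of the full program. By \cite{FRT}, every metric on $n$ points is dominated by a random tree metric with expected stretch $O(\log n)$. So there is a tree $T$ with nonnegative edge lengths and $V\subseteq V(T)$ such that $d_T\geq d$ and
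\[
\sum_{uv\in E}w(uv)d_T(u,v)\leq O(\log n)\,\tau(K).
\]
Put $\beta=2\ln(8n)$. In each of four rounds, delete every edge of $T$ independently with probability $1-e^{-\beta\ell}\leq\beta\ell$, where $\ell$ is its length.

Suppose that, before some round, a layer $L_j$ of $K$ meets at most four components of what remains of $T$. Consider the minimal subtrees spanning its parts. Walking around them gives a $j$-forest whose $d$-length is at most twice their total length. So this total length is at least $1/2$. Hence the round increases the number of parts of $L_j$ with probability at least $1-1/(8n)$.

With probability at least $1/2$, all layers of $K$ thus end with at least five parts. Let $F$ consist of the edges of $G$ whose ends have been separated in $T$. Conditionally on this event, the expectation of $w(F)$ is at most $8\beta\sum w(uv)d_T(u,v)\leq O(\log^2n)\tau(K)$.
\end{proof}

We now define the list $\Lambda_j$ of a layer $L_j$. If $L_j$ is fixed, $\Lambda_j$ contains only the prescribed trace. Otherwise it contains all nonempty proper subsets $Y$ of $L_j$ such that either $|L_j|\leq4$, or some $j$-forest in some $\mathcal F_K$ has fewer than $3\rho$ edges crossing $Y$. The crossing edges of a $j$-forest determine $Y$ up to at most $16$ choices. So all lists can be computed in time $n^{O(\rho)}$ times a polynomial in the input size. Given a feasible $X$, call $L_j$ \emph{listed} if $X\cap L_j\in\Lambda_j$. A \emph{run} is an interval without listed layers. Every run is wide.

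Next we define the paths. For each interval $J=[a,b]$ with at least two layers, compute a maximum flow from $L_a$ to $L_b$ in $G_J$, with capacities $w$. Decompose it into at most $|E|$ paths, and let $\mathcal P_J$ be the set of these paths. If $J$ has one layer, let $\mathcal P_J$ consist of its single vertices. Each member of $\mathcal P_J$ meets all layers of $J$. The union $\mathcal P$ of the families $\mathcal P_J$ has size $n^{O(1)}$.

Put $p_0=4+2\log_{5/4}W$. A \emph{certificate} for an interval without fixed layers is a pair $(R,R')$ of disjoint sets of vertices of its layers, such that each of $R,R'$ meets every layer of the interval and is a union of at most $p_0$ members of $\mathcal P$. A set $X$ \emph{obeys} the certificate if $R\subseteq X$ and $R'\cap X=\emptyset$. In that case $X$ splits every layer of the interval. An empty set of layers has the certificate $(\emptyset,\emptyset)$.

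\medskip
\noindent LAYERS Algorithm:\\
Input: An instance of SPLIT.\\
Output: An optimal feasible set.\\
1) Compute the lists $\Lambda_j$ and the family $\mathcal P$.\\
2) If no layer is fixed, take an interval containing all layers. For each of its certificates, compute a minimum cut of $G$ obeying it.\\
3) In the case of a path, form a digraph with nodes $(j,Y)$, $Y\in\Lambda_j$. Draw an arc from $(a,Y)$ to $(b,Y')$ if $a<b$ and no fixed layer lies strictly between $a$ and $b$. Its length is the least weight of a cut of $G_{[a,b]}$ that has traces $Y,Y'$ on $L_a,L_b$ and obeys some certificate for the layers strictly between them (infinite if there is none). Add a source and a sink, whose arcs describe initial and final intervals in the same way, with a trace at one end and a certificate for all other layers. Compute a shortest source--sink path and join the corresponding cuts.\\
4) In the case of a cycle, try each $j$ and each $Y\in\Lambda_j$. Open the cycle by making two copies of $L_j$, both fixed with trace $Y$. Apply step 3, keeping the other lists and the paths of step 1.\\
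5) Return the best set found.
\medskip

There are $n^{O(\log W)}$ certificates, so the running time is $n^{O(\log^2n+\log W)}$. To prove correctness we need three lemmas.

\begin{lem}\label{repair}
Let $K$ be a wide interval. Suppose that $Y\subseteq V$ has the prescribed traces, misses all layers of $K$, and splits all other layers that are not fixed. Then some feasible set $X'$ satisfies $w(\delta(X'))\leq w(\delta(Y))+\rho\tau(K)$.
\end{lem}
\begin{proof}
Take $F$ from Lemma \ref{lp}(a), and let $\mathcal C$ be the family of components of $G[V\setminus Y]-F$. Each of them meets a set of consecutive layers. Every layer that is not fixed meets a member of $\mathcal C$, and every layer of $K$ meets at least five.

Let $\mathcal C_0$ be a minimal subfamily meeting all layers that are not fixed. Among three sets of consecutive layers with a common layer, one is contained in the union of the other two. So each layer meets at most two members of $\mathcal C_0$. Moreover, at most two members of $\mathcal C$ meet both a layer of $K$ and a fixed layer. Indeed, such a member contains the only vertex of the first fixed layer on one of the two sides of $K$.

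Obtain $X'$ by adding to $Y$ all members of $\mathcal C\setminus\mathcal C_0$ that meet no fixed layer. Then $X'$ meets every layer of $K$, and its complement contains the members of $\mathcal C_0$. So $X'$ is feasible. Finally, $\delta(X')\subseteq\delta(Y)\cup F$.
\end{proof}

Given a set $X$, call an interval $J$ \emph{good} if some member of $\mathcal P_J$ lies inside $X$, and \emph{bad} otherwise. Put $\kappa(J)=w(\delta(X)\cap E(G_J))$.

\begin{lem}\label{sever}
If $J=[a,b]$ is bad and has at least two layers, then some set of edges of weight at most $\kappa(J)$ meets every path from $L_a$ to $L_b$ in $G_J$ that lies inside $X$.
\end{lem}
\begin{proof}
Take a minimum cut between $L_a$ and $L_b$ in $G_J$, and let $C$ consist of its edges with both ends in $X$. Then $C$ meets all the paths in question. The chosen flow saturates the cut, and each flow path uses exactly one edge of the cut. So $w(C)$ is the total value of the flow paths that meet $C$. Each of these paths has a vertex in $X$ and, since $J$ is bad, a vertex outside $X$. It therefore uses an edge of $\delta(X)\cap E(G_J)$. Hence $w(C)\leq\kappa(J)$.
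\end{proof}

\begin{lem}\label{cert}
If $X$ is optimal, then every run has a certificate obeyed by $X$.
\end{lem}
\begin{proof}
It suffices to construct $R$. The set $R'$ is obtained by complementing $X$ and the prescribed traces, which does not change the listed layers.

Number the layers of the run consecutively as $[a_1,t]$. Given $a_i$, let $a_{i+1}$ be the least $b$ with $a_i<b\leq t$ such that $[a_i,b]$ is bad, and stop if there is none. This gives edge-disjoint bad intervals $J_i=[a_i,a_{i+1}]$ for $1\leq i\leq p$. A single layer of the run is good. So the intervals $[a_i,a_{i+1}-1]$ and $[a_{p+1},t]$ are good, and they provide $p+1$ members of $\mathcal P$ inside $X$ that together meet every layer of the run. We have to show that $p+1\leq p_0$, and we may assume that $p\geq1$.

Put $\kappa_i=\kappa(J_i)$. Two consecutive split layers are joined by an edge of $\delta(X)$, so $\kappa_i\geq1$. Also $\sum\kappa_i\leq W$. We claim that
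\begin{equation}\label{growth}
\sum_{i<j<l}\kappa_j\leq2(\kappa_i+\kappa_l)\qquad(1\leq i<l\leq p).
\end{equation}

Suppose that this fails for $i$ and $l$, and put $\eta=\kappa_i+\kappa_l$. Let $C_i,C_l$ be the sets given by Lemma \ref{sever} for $J_i,J_l$. Let $I=[a_i+1,a_{l+1}-1]$ and $I'=[a_{i+1},a_l]$. Let $Z$ be the union of the components of $G[X]-(C_i\cup C_l)$ that lie entirely in layers of $I$, and put $Y=X\setminus Z$.

A path that starts in a layer of $I'$ and leaves $I$ must traverse $G_{J_i}$ or $G_{J_l}$ from end to end. So $Y$ misses all layers of $I'$. A component contained in $Y$ has a vertex outside the layers of $I$. Hence the layers of $I$ that it meets form an initial part and a final part of $I$, possibly empty. Therefore the layers of $I$ missed by $Y$ form an interval $K$ containing $I'$. On each layer of $K$, the sets $X$ and $Z$ have the same trace.

Let $\alpha$ be the weight of the edges between $Z$ and $V\setminus X$. Then $\alpha\geq\kappa(I')>2\eta$, while the edges between $Z$ and $Y$ weigh at most $\eta$. Thus
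\[
w(\delta(Y))\leq w(\delta(X))-(\alpha-\eta).
\]
Lemma \ref{repair} and the optimality of $X$ give $\alpha-\eta\leq\rho\tau(K)$. Consequently
\[
w(\delta(Z))\leq\alpha+\eta<3(\alpha-\eta)\leq3\rho\tau(K).
\]
By Lemma \ref{lp}(b), some layer of $K$ is listed. This is impossible in a run, and \eqref{growth} follows.

Choose $i$ with $\kappa_i$ minimum, and put $\sigma_l=\sum_{i<j\leq l}\kappa_j$. For $l\geq i+2$, inequality \eqref{growth} gives $\sigma_{l-1}\leq4\kappa_l$, so $\sigma_l\geq\frac54\sigma_{l-1}$. Since $1\leq\sigma_l\leq W$ for $l>i$, we get $p-i\leq1+\log_{5/4}W$. In the same way, $i-1\leq1+\log_{5/4}W$. Hence $p+1\leq p_0$.
\end{proof}

\begin{thm}\label{layers}
The LAYERS algorithm solves SPLIT. Consequently, MAX CS CUT can be solved in time $n^{O(\log^2n+\log W)}$ in blow-ups of paths and even cycles.
\end{thm}
\begin{proof}
Every set produced by the algorithm is feasible. In steps 3 and 4, the weight of its cut is the length of the source--sink path, since the graphs corresponding to the arcs partition the edges of $G$.

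Let $X$ be optimal. If no layer is listed, then by Lemma \ref{cert} the set $X$ obeys a certificate tried in step 2. Otherwise the listed layers and their traces define a source--sink path, after opening the cycle at a listed layer if necessary. By Lemma \ref{cert}, the length of each arc is at most the weight of $\delta(X)$ in the corresponding subgraph. In both cases the algorithm finds a set at least as good as $X$.
\end{proof}

\section{The two algorithms cover the $(S_{1,2,2}+sP_1)$-free bipartite graphs}

We apply Section 2 when the diameter is small, and Section 3 when it is large.

\begin{lem}\label{small}
A connected $(S_{1,2,2}+sP_1)$-free bipartite graph of diameter at most $D$ is $tP_2$-free, and hence $tP_3$-free, for $t=(s+3)^D$.
\end{lem}
\begin{proof}
Let $N_i$ be the set of vertices at distance $i$ from a fixed vertex. Let $\mu_i$ be the largest size of an induced matching between $N_i$ and $N_{i+1}$, so that $\mu_0=1$. For $i\geq1$, a minimal subset of $N_{i-1}$ dominating $N_i$ has at most $\mu_{i-1}$ vertices, since each of them has a private neighbor in $N_i$.

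No vertex of $N_{i-1}$ has neighbors on $s+3$ edges of an induced matching between $N_i$ and $N_{i+1}$. Otherwise we obtain an induced tree with $s+3$ legs of two vertices each, which contains $S_{1,2,2}+sP_1$. Hence $\mu_i\leq(s+2)\mu_{i-1}$. Every induced matching therefore has at most $\sum_{i<D}(s+2)^i<t$ edges.
\end{proof}

\begin{lem}\label{blow}
A connected $S_{1,2,2}$-free bipartite graph of diameter at least $7$ is a blow-up of a path or of an even cycle, whose layers are the classes of vertices with equal neighborhoods.
\end{lem}
\begin{proof}
Keep one vertex from each class. The resulting graph $G'$ is connected, contains an induced $P_8$, and has no two vertices with equal neighborhoods. We show that $G'$ is a path or a cycle. We write $(x;\,a;\,bb';\,cc')$ for a copy of $S_{1,2,2}$ with center $x$ and the three indicated legs.

Let $P=p_1\dots p_8$ be any induced path of $G'$. Suppose that a vertex $u\notin P$ is adjacent to an inner vertex of $P$, and let $I=\{i:up_i\in E\}$. All indices in $I$ have the same parity. We first show that
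\begin{equation}\label{nbrs}
I=\{2\},\quad I=\{7\},\quad\text{or}\quad I=\{j-1,j+1\}\text{ for some }j.
\end{equation}

\noindent\textbf{Case 1:} some $i\in I$ with $2\leq i\leq6$ has $i+2\notin I$. An index $j\in I\setminus\{i-2,i\}$ would give the induced copy $(p_i;\,p_{i-1};\,p_{i+1}p_{i+2};\,up_j)$. So $I\subseteq\{i-2,i\}$. If $i\geq3$, then $i-2\in I$, since otherwise $(p_i;\,u;\,p_{i-1}p_{i-2};\,p_{i+1}p_{i+2})$ is induced. Thus \eqref{nbrs} holds.

\noindent\textbf{Case 2:} some $i\in I$ with $3\leq i\leq7$ has $i-2\notin I$. This is symmetric to Case 1.

If neither case applies, then $I\supseteq\{2,4,6\}$ after possibly reversing $P$, and $(u;\,p_4;\,p_2p_1;\,p_6p_7)$ is induced. This proves \eqref{nbrs}.

By \eqref{nbrs}, $u$ has the same neighbors on $P$ as some $p_j$, and we may assume that $j\leq4$. Replacing $p_j$ by $u$ gives another induced path $P'$. Some vertex $z$, necessarily outside both paths, is adjacent to exactly one of $p_j$ and $u$. After exchanging their roles if needed, $z$ is adjacent to $p_j$. Since $(p_{j+1};\,u;\,p_jz;\,p_{j+2}p_{j+3})$ is not induced, $z$ is adjacent to $p_{j+2}$. By \eqref{nbrs}, $z$ has no further neighbor on $P$. So its only neighbor on $P'$ has index $j+2\in\{3,\dots,6\}$, contrary to \eqref{nbrs}.

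Hence the inner vertices of every induced $P_8$ have degree two in $G'$. The same follows for the inner vertices of a longest induced path. If $G'$ is not this path, some other vertex is adjacent to one of its ends, and by maximality to both. This gives an induced cycle of length at least $9$. Each of its vertices is an inner vertex of an induced $P_8$, so $G'$ is this cycle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts (1) and (2)]
Theorem \ref{frame} covers the induced subgraphs of $sP_3$. In the other cases $G$ is $(S_{1,2,2}+sP_1)$-free. Fix a constant $D\geq2s+7$. If $G$ has diameter at most $D$, Lemma \ref{small} and Theorem \ref{frame} give a polynomial algorithm.

Suppose that the diameter exceeds $D$. Then $G$ is $S_{1,2,2}$-free. Indeed, the vertices in or adjacent to an induced copy are pairwise at distance at most $6$. So they include at most $7$ vertices of a shortest path of length $D$. Among the other vertices of this path, $s$ lie in one class of the bipartition, and we obtain an induced $S_{1,2,2}+sP_1$. Part (2) now follows from Lemma \ref{blow} and Theorem \ref{layers}.

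For part (1), choose $r$ such that $P_5+sP_1$ and $S_{1,1,2}+sP_1$ are induced subgraphs of $S_{1,1,r}$, and take also $D\geq2r+2$. If the blow-up $G$ had two vertices in one layer, then these, with one vertex from each of the next $r+1$ layers in a suitable direction, would induce $S_{1,1,r}$. So $G$ is itself a path or a cycle, and its $O(n^2)$ bonds can be listed.
\end{proof}

\section{MAX CS CUT is strongly NP-hard for all other $H$}

We give three reductions. Each one restricts the graphs $H$ that remain.

\begin{lem}\label{hard1}
If $H$ has a cycle or a vertex of degree at least $4$, then MAX CS CUT is NP-hard in $H$-free bipartite graphs with unit weights.
\end{lem}
\begin{proof}
The problem is NP-hard in cubic graphs with unit weights \cite{HV}. As in \cite[Theorem 3]{Duarte}, we subdivide. Replace every edge by a path of even length greater than $|V(H)|$. The new graph is bipartite and $H$-free. Its bonds are obtained by choosing one edge from each path of an old bond, apart from bonds formed by two edges of one path. A connected cubic graph has a bond of size $3$, so the optimum is unchanged.
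\end{proof}

In the next two reductions we allow zero weights, and we declare some edges \emph{heavy}. Some bond will contain all heavy edges. Each heavy edge gets weight one more than the total weight of the edges that are not heavy, so every optimal bond contains all of them. Finally, replacing $w$ by $(|E|+1)w+1$ makes the weights positive, and every optimal bond for the new weights is optimal for the old ones. The weights remain polynomially bounded.

\begin{lem}\label{hard2}
Let $H$ be a forest of maximum degree at most $3$ that is not an induced subgraph of $sP_3$ or of $S_{2,2,2}+sP_1$ for any $s$. Then MAX CS CUT is strongly NP-hard in $H$-free bipartite graphs.
\end{lem}
\begin{proof}
Let $\Gamma$ be an instance of unweighted MAX CUT, which is NP-hard \cite{GJS}, with at least two vertices. Let $A=\{a_v,a'_v:v\in V(\Gamma)\}$. The class $B$ contains, for each $v$, a vertex $p_v$ adjacent to $a_v$ and $a'_v$. It also contains a set $Q=\{b^0,b^1\}\cup\{b_e:e\in E(\Gamma)\}$ of vertices adjacent to all of $A$. The edges $p_va_v$ are heavy. For each $e=uv$, with its ends in a fixed order, the edges $b_ea_u$ and $b_ea'_v$ have weight $1$. All other weights are zero.

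In a bond containing the heavy edges, both sides have at least two vertices. So $p_v$ has a neighbor of its own color, and $c(p_v)=c(a'_v)\neq c(a_v)$. Conversely, every coloring with this property and with $c(b^\gamma)=\gamma$ is a bond coloring. With the best color for $b_e$, its edges contribute $2$ if $c(a_u)\neq c(a_v)$, and $1$ otherwise. So an optimal bond gives a maximum cut of $\Gamma$.

It remains to check that the graph is $H$-free. Consider an induced forest of maximum degree at most $3$. If it misses $Q$ or $A$, it is an induced subgraph of some $sP_3$. If it has exactly one vertex in $A$, it is a star with at most three leaves together with isolated vertices. Otherwise, since it has no $4$-cycle, it has exactly one vertex in $Q$, and each of its vertices $p_v$ has at most one neighbor in it. It then has at most three vertices in $A$. In the last two cases it is an induced subgraph of some $S_{2,2,2}+sP_1$.
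\end{proof}

\begin{lem}\label{hard3}
MAX CS CUT is strongly NP-hard in $S_{2,2,2}$-free bipartite graphs.
\end{lem}
\begin{proof}
We reduce from VERTEX COVER \cite{Karp}. Let $\Gamma$ have $\nu$ vertices and edges $e_1,\dots,e_m$, with $m\geq1$. We ask for a cover of size at most $b$, where $0\leq b\leq\nu$.

\medskip
\noindent\textbf{Step 1: a quadratic function.} We use $0/1$ variables $o_t$ and $y_{t,v}$ for $0\leq t\leq m$, and $r_{t,a}$ and $z_{t,a,v}$ for $1\leq t\leq m$. Here $v\in V(\Gamma)$ and $a\in e_t$. The group $V_{2t+1}$ consists of the variables $z_{t,a,v}$, and the group $V_{2t+2}$ consists of the other variables with first index $t$. An assignment is \emph{admissible} if each of the groups $V_2,\dots,V_{2m+2}$ contains a variable equal to $1$. For $1\leq t\leq m$, put
\begin{align*}
f_{t,v}&=y_{t-1,v}+y_{t,v}+2\sum_{a\in e_t}z_{t,a,v}(1-y_{t-1,v}-y_{t,v}),\\
\Phi_t&=(2\nu+1)\sum_{a\in e_t}r_{t,a}+\sum_vf_{t,v},\\
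\Psi_t&=\sum_{a\in e_t}\Big(r_{t,a}(1-z_{t,a,a})+z_{t,a,a}(1-y_{t,a})+\sum_vz_{t,a,v}(1-r_{t,a})\Big).
\end{align*}
Let $\theta=m(\nu+1)(2\nu+1)+b$ and $\lambda=\theta+2m\nu(\nu+1)+1$, and define
\[
\Phi=\sum_vy_{0,v}+(\nu+1)\sum_t\Phi_t+\lambda\sum_t\Psi_t.
\]
We claim that the required cover exists if and only if some admissible assignment has $\Phi\leq\theta$.

Given such a cover, let every vector $y_t$ be its characteristic vector, and let $o_t=1$. For each $t\geq1$ choose an end $a$ of $e_t$ in the cover, and set $r_{t,a}=1$ and $z_{t,a,v}=y_{t,v}$. Set the remaining variables to $0$. This assignment is admissible, and all $f_{t,v}$ and $\Psi_t$ vanish. So $\Phi\leq\theta$.

Conversely, take an admissible assignment with $\Phi\leq\theta$. We always have $f_{t,v}\geq-2$, so the choice of $\lambda$ forces $\Psi_t=0$ for all $t$. For each $t\geq1$ some $z_{t,a,v}$ equals $1$. Then $r_{t,a}=1$, and so $y_{t,a}=1$. If both variables $r_{t,a}$ equal $1$, then $\Phi_t\geq2\nu+2$. If only one does, the variables $z$ of the other end vanish, and $f_{t,v}\geq|y_{t-1,v}-y_{t,v}|$. Thus $\Phi_t\geq2\nu+1$, with equality only if $y_{t-1}=y_t$. As $b<\nu+1$, equality holds for every $t$. Hence all vectors $y_t$ coincide, and they describe a cover of size at most $b$.

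Every quadratic monomial of $\Phi$ has a negative coefficient and involves two consecutive groups. For $0/1$ variables we have $-2xx'=|x-x'|-x-x'$. So, up to an additive constant, $2\Phi$ is a combination of terms $x$, $1-x$ and $|x-x'|$, with $x,x'$ in consecutive groups, whose coefficients are nonnegative integers of polynomial size.

\medskip
\noindent\textbf{Step 2: the graph.} Let $k=2m+3$. Take the blow-up of a path with layers $L_1=\{h_1\}$, $L_k=\{h_k\}$ and $L_i=V_i\cup\{h_i\}$ for $1<i<k$. Add a path $g_0g_1\dots g_{k-2}$, and join $g_i$ to all of $L_{i+1}$. We say that $g_i$ and the vertices of $L_i$ have level $i$. Edges join consecutive levels, so the graph is bipartite. The edges $h_ih_{i+1}$ and $g_ig_{i+1}$ are heavy.

Place $L_i$ at the point $i$ of the real line, and $g_i$ at $i+\frac12$. Two vertices of opposite classes are adjacent exactly when their positions differ by at most $1$. Suppose that three neighbors of a vertex have positions $x_1\leq x_2\leq x_3$. Then $x_3-x_1\leq2$, so every neighbor of the second is adjacent to the first or to the third. Hence the graph is $S_{2,2,2}$-free.

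We claim that a coloring that cuts all heavy edges is a bond coloring if and only if $c(g_0)=c(h_1)$ and each of $L_2,\dots,L_{k-1}$ has both colors. In a bond coloring, $g_0$ needs a neighbor of its own color, and this must be $h_1$. For $1<i<k$, both colors occur below level $i$, on $g_0$ and $g_1$. Both also occur at levels at least $i$, on $h_{k-1}$ and $h_k$. So each color has a monochromatic edge between levels $i-1$ and $i$. The only edge from $g_i$ to level $i-1$ is heavy, so both edges end in $L_i$.

Conversely, suppose that the conditions hold. Each color induces a connected subgraph on $L_2\cup\dots\cup L_{k-1}$. Every other vertex except $g_0$ is adjacent to all of one of these layers, and $g_0$ is attached to $h_1$. This proves the claim.

After exchanging the two colors if necessary, these bond colorings correspond exactly to the sets $X$ that contain all $g_i$, contain no $h_i$, and meet every $V_i$. Reading a variable as $1$ when it belongs to $X$, we obtain the admissible assignments. For $x\in V_i$, put the coefficients of the terms $x$, $1-x$ and $|x-x'|$ on the edges $xh_{i-1}$, $xg_{i-1}$ and $xx'$, respectively. Give weight zero to the other edges that are not heavy. Then $w(\delta(X))$ equals $2\Phi$ plus a constant. By \eqref{switch}, an optimal bond minimizes $\Phi$ over the admissible assignments.
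\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part (3)]
By Lemmas \ref{hard1} and \ref{hard2}, and since $H$ is not covered by (1), we may assume that $H$ is an induced subgraph of some $S_{2,2,2}+sP_1$. Deleting one vertex from $S_{2,2,2}$ leaves $3P_2$, $P_5+P_1$ or $S_{1,2,2}$. Deleting one vertex from $S_{1,2,2}$ leaves $S_{1,1,2}$ or an induced subgraph of $P_5+P_1$. As $H$ is covered neither by (1) nor by (2), it must contain $S_{2,2,2}$. So Lemma \ref{hard3} applies.
\end{proof}

\section{Conclusion}

With positive weights, minimum cuts solve MAX CS CUT in bipartite classes of unbounded clique-width. For $H$-free bipartite graphs with polynomially bounded weights, the problem is solvable in quasi-polynomial time if $H$ is an induced subgraph of $sP_3$ or of $S_{1,2,2}+sP_1$ for some $s$, and it is NP-hard otherwise. In the first alternative it is polynomial for all positive integer weights, except possibly when $H=S_{1,2,2}+sP_1$. By Section 4, a polynomial algorithm for SPLIT would remove this exception. We leave open whether such an algorithm exists.

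\end{document}
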